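# Randomized Roundings with Cardinality and Interval Constraints: The Price of Chernoff Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study roundings of $n$ variables that satisfy disjoint cardinality constraints, or any matroid base constraint, exactly and have a small error on every interval of variables. Known methods combine these requirements with Chernoff bounds at an interval error of $O(\log n)$.

We show that for every $K\ge 2$, an interval error of $O(1+\log n/\log K)$ suffices for an unbiased rounding that satisfies Chernoff bounds for all linear functions, with a factor $O(K)$ lost in the exponent. In particular, a constant error is compatible with a loss of $n^{\varepsilon}$. In the real-number model, the rounding can be generated and derandomized in polynomial time. An error of $\Omega(\log n/\log(K\log n))$ is necessary, so our bound is optimal for $\log n\le K\le n$.

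For $m$ given soft constraints with coefficients in $[-1,1]$ and $2\le K\le m$, the worst-case interval error needed for soft errors $O(\sqrt{Km})$ is $\Theta(1+\log(\log m/\log K))$, with no dependence on $n$. Thus Spencer's bound $O(\sqrt m)$ costs $\Theta(\log\log m)$. This upper bound is existential. Its polynomial-time version has $\log\max\{m,n\}$ in place of $\log m$.

The results carry over to pairs of laminar families, to network matrices and to their transposes.

## 1 Introduction and Results

The constraints of a rounding problem usually differ in importance. Some define what a solution is and have to hold exactly. Others, such as a hierarchy of quotas, tolerate an error of a few units. For the rest, one is content with the errors that independent random choices would produce. This paper asks to what extent the three kinds of guarantee can be had together.

### 1.1 Two Requirements at a Time

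A randomized rounding of $x\in[0,1]^n$ is a random $y\in\{0,1\}^n$ with $E(y)=x$. If the variables are rounded independently, as proposed by Raghavan and Thompson [RT87], then every linear function of $y$ satisfies Chernoff bounds. The same bounds can be obtained together with disjoint cardinality constraints [Sri01, Doe06], and more generally with $y$ a base of a given matroid [CVZ10].

Another classical requirement is that the rounding error be small on every interval of $[n]=\{1,\dots,n\}$. This is the sequence rounding problem [STT01, Doe06]. It covers all hierarchical constraints, since the sets of a laminar family are intervals in a suitable order. Rounding all initial sums to neighboring integers is itself a matroid constraint, so this requirement is also compatible with Chernoff bounds.

Finally, cardinality and interval constraints are compatible with each other, by the integrality of matroid intersection [Edm70]. Special cases of this integrality underlie two-way rounding [Knu95], degree-preserving rounding in bipartite graphs [GKPS06], and random assignment under two hierarchies of quotas [BCKM13].

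### 1.2 All Three Requirements

The three requirements conflict. Let $n$ be even, let $x=(\frac12,\dots,\frac12)$, and require one variable from each of the pairs $\{2,3\},\{4,5\},\dots,\{n,1\}$. If all initial sums are rounded to neighboring integers, only the two alternating vectors remain. The sum of the odd-numbered variables then always misses its mean by $n/4$.

Earlier work meets this obstacle in several ways. Gandhi et al. [GKPS06] and Doerr [Doe06] prove large deviation bounds for variables that lie in a common hard constraint. Akbarpour and Nikzad [AN20] obtain bounds that depend on the position of a soft constraint relative to the hierarchies. Ercan's bounds for exact totally unimodular constraints [Erc26] depend on the circuits of the system. Chekuri, Vondrák and Zenklusen [CVZ11] treat all linear functions, but shrink the expectations by a factor $1-\gamma$.

Closest to our work is Bansal's sub-isotropic rounding [Ban19]. It applies to any iterated rounding procedure whose dimension of freedom is always at least a $\delta$ fraction of the number of unrounded variables. It then gives Chernoff bounds with a factor $O(1/\delta)$ lost in the exponent. If each variable lies in boundedly many constraints, a constant additive error suffices for this.

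For intervals, one can preserve the sums of short blocks and form new blocks whenever half of the variables have been rounded, as in Bohus [Boh90]. This gives a constant loss with interval error $O(\log n)$. Stopping early gives loss $O(K)$ with error $O(1+\log(n/K))$, which is still logarithmic for $K=n^{0.99}$. Combined with the discrepancy methods of [Spe85, LM15, BN16], the same blocks give error $O(\sqrt m)$ in $m$ given soft constraints, again with interval error $O(\log n)$. We are not aware of better bounds.

### 1.3 Our Contribution

In the following results, $x$ lies in the base polytope of a matroid and $y$ is always a base.

**Randomized roundings.** For every $K\ge2$ we generate a randomized rounding with interval error $O(1+\log n/\log K)$ and loss $O(K)$ in the Chernoff bounds (Theorem 2). The construction can be derandomized (Theorem 3). Its main ingredient is a procedure that reduces the number of unrounded variables by a factor $K^{\Omega(1)}$, rather than two, at a constant interval error (Theorem 1).

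**Given soft constraints.** For $A\in[-1,1]^{m\times n}$ and $2\le K\le m$ there is a base $y$ with $\|A(y-x)\|_\infty=O(\sqrt{Km})$ and interval error $O(1+\log(\log m/\log K))$ (Theorem 5). For example, soft errors $O(m^{0.51})$ are possible with an interval error bounded by an absolute constant. The proof uses the Borsuk–Ulam theorem. With $\log\max\{m,n\}$ in place of $\log m$, we give a randomized polynomial-time algorithm (Theorem 4).

**Other constraints.** The same bounds hold for two laminar families, one of which is rounded to neighboring integers. They also hold for network matrices and their transposes (Section 6). We do not prove them for all totally unimodular matrices.

**Lower bounds.** Theorem 5 is optimal up to constant factors for all $2\le K\le m$, and Theorem 2 is optimal for $\log n\le K\le n$. This holds already for constraints on pairs and $x=(\frac12,\dots,\frac12)$ (Section 7). For $K<\log n$, a gap of at most a factor $O(\log\log n)$ remains in Theorem 2. We have not optimized constants.

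## 2 Notation, Matroids and Concentration

For $z\in[0,1]^n$ and $S\subseteq[n]$ write $z(S)=\sum_{j\in S}z_j$. A variable $j$ is *free* if $0<z_j<1$, and $F(z)$ is the set of free variables. The *interval error* is

$$\operatorname{err}(x,z)=\max\{|x(I)-z(I)| : I\subseteq[n]\text{ an interval}\}.$$

It is at most twice the largest error on a prefix $[j]$.

**Definition 1.** *A random vector $z\in[0,1]^n$ is* $K$-concentrated *around $x$ if for all $c\in[-1,1]^n$ and $t>0$,*

$$\Pr(|c\cdot(z-x)|\ge t)\le 2\exp\Big(-\frac{t^2}{K(\sigma^2+t)}\Big),\qquad \sigma^2=\sum_j c_j^2x_j(1-x_j).$$

Independent randomized rounding is $2$-concentrated by Bernstein's inequality. For $c\in[0,1]^n$ we have $\sigma^2\le c\cdot x$, which gives the usual form of the Chernoff bounds.

Throughout, $P$ is the base polytope of a matroid on $[n]$. Each face of $P$ is again a matroid base polytope, and is the product of the base polytopes of the connected components of its matroid (see [Fuj05]). Apply this to the smallest face containing $z\in P$. We obtain a partition of $F(z)$ into *red classes* with the following properties.

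- **(P1)** For each red class $C$, the sum $z(C)$ is an integer. In particular, $|C|\ge2$.
- **(P2)** The directions of the face are the vectors $u$ supported on $F(z)$ with $u(C)=0$ for all red classes $C$.
- **(P3)** On any number of red classes of size two, the values may be replaced by arbitrary pairs $(p,1-p)$, $p\in[0,1]$, without leaving $P$.

By (P2), red classes can only shrink or split when $z$ moves within its face. The red classes and the intersection of a line with $P$ can be computed in polynomial time [Fuj05, Nag07].

We use the following result of Bansal and Garg [BG17]. It is obtained by factoring and normalizing the matrix in [Ban19, Theorem 2.5].

**Lemma 1.** *Let $U\subseteq\mathbb R^F$ be a subspace of dimension at least $\delta|F|>0$. Then there are $u^1,\dots,u^k\in U$ with $k\le|F|$ and $\sum_i\|u^i\|_2^2=1$ such that for all $c\in\mathbb R^F$,*

$$\sum_i(c\cdot u^i)^2\le\frac2\delta\sum_i\sum_jc_j^2(u^i_j)^2 .$$

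*They can be found by semidefinite programming.*

Running times refer to exact computation with real numbers and an independence oracle for the matroid. As in [Ban19], we count the semidefinite program of Lemma 1 as solvable in polynomial time.

## 3 Rounding Most Variables with Constant Error

We separate the choice of the admissible moves from the choice of the actual move. In a *round*, a polytope $Z\subseteq[0,1]^n$ is *offered* that has the current point $z$ in its relative interior. Then $z$ is replaced by some point on the relative boundary of $Z$. Note that a round never changes an integral variable.

**Theorem 1.** *Let $z^0\in P$ have $a\ge1$ free variables, and let $R\ge2$ be an integer. There is a polynomial-time strategy that runs for at most $3a$ rounds and offers only polytopes $Z\subseteq P$ of dimension at least $a/R^3$. However the boundary points are chosen, the final point $z$ satisfies*

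$$|F(z)|\le 22a/R\qquad\text{and}\qquad \operatorname{err}(z^0,z)\le10 .$$

We call one run of this strategy a *stage*. The idea is as follows. When there is little freedom to move, the free variables are locked together in long alternating paths. We gain freedom by connecting two places that are close in $[n]$ but far apart on the paths. Each such connection eventually rounds many variables, so few connections are needed. When no such places are left, most variables lie on short pieces that can be moved separately.

### 3.1 Threads

Suppose that, besides the red partition, we have a partition of $F(z)$ into *blue classes* with integral sums. Let $U$ be the space of vectors supported on $F(z)$ that sum to zero on every red and every blue class, and let $d=\dim U$.

Regard the classes of size two as red and blue edges of a multigraph on $F(z)$. Its components are alternating paths (possibly single vertices) and alternating cycles. We call them *threads*. The two values on an edge sum to one. Hence under moves in $U$, all variables of a thread become integral at the same time.

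**Lemma 2.** *Summing over all red and blue classes, we have $\sum_C(|C|/2-1)\le d$ and $\sum_{|C|\ge3}|C|\le6d$. There are at most $4d$ threads.*

*Proof.* The first sum is $|F(z)|$ minus the number of equations defining $U$, so it is at most $d$. Its terms are non-negative, and $|C|/2-1\ge|C|/6$ for $|C|\ge3$. This gives the second bound.

On a path, there are exactly two pairs of a variable and a color such that the variable has no edge of that color. In each such pair the variable lies in a class of that color of size at least three. So there are at most $3d$ paths. Each cycle supports an alternating $\pm1$ vector in $U$, so there are at most $d$ cycles. □

### 3.2 First Phase: Knots

Put $N=\lceil a/R^3\rceil$. Partition $[n]$ into $q=\lceil a/R\rceil$ intervals, called *cells*, each containing at most $R$ variables of $F(z^0)$.

During the phase we create *knots*. A knot is a set of four variables in one cell whose values sum to two. Each cell receives at most one knot, and initially there are none.

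For a variable $i$ in a knot, let $\tilde z_i$ be its value at the time the knot was created. For all other variables, let $\tilde z_i=z_i$. Put $s_j(z)=\tilde z([j])$ and

$$J=\{j\in\{0,\dots,n\}: s_j(z)\in\mathbb Z\}.$$

Note that $0,n\in J$. The blue classes are the non-empty sets of the following two types:

- the free variables of a knot;
- for consecutive elements $i<j$ of $J$, the free variables in $\{i+1,\dots,j\}$ that lie in no knot. These classes are called *plain*.

We repeat the following two operations as long as one of them applies.

**Move.** If $d\ge N$, offer the polytope of all $z'$ in the smallest face of $P$ containing $z$ that satisfy $z'(C)=z(C)$ for all blue classes $C$ and $\lfloor s_j(z)\rfloor\le s_j(z')\le\lceil s_j(z)\rceil$ for all $j$.

**Tie.** If $d<N$, look for two plain blue edges contained in the same knot-free cell, such that after deleting both, each of their four variables lies in a thread with at least $R^2$ variables. If they exist, make their union a knot.

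We first check that this is well defined. Neither operation changes an integral $s_j$, so $J$ only grows. When a plain edge becomes part of a knot, its two variables are the only free ones between two consecutive elements of $J$. Hence no plain class ever shares such a stretch with a variable of a knot. It follows that all blue classes have integral sums.

For $j\in J$, the equation $s_j(z')=s_j(z)$ is implied by the equations for the blue classes. So the offered polytope has $z$ in its relative interior and has direction space $U$.

A move refines both partitions and makes a new inequality tight, so it decreases $d$. A tie replaces two equations by their sum, so it increases $d$ by at most one. Therefore the phase has at most $a+q\le2a$ rounds.

At the end of the phase we have $d\le N-1<a/R^3$. If $d=0$, then by Lemma 2 no variable is free. Otherwise $a>R^3$, and in particular $q\le2a/R$.

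**Lemma 3.** *The first phase changes each prefix sum by at most $3$ and creates at most $3a/R^2$ knots.*

*Proof.* Each $s_j$ stays between $\lfloor z^0([j])\rfloor$ and $\lceil z^0([j])\rceil$. Only a knot in the cell of $j$ can contribute to $z([j])-s_j(z)$. Its contribution is a partial sum of four numbers in $[-1,1]$ whose total is zero, so it is at most $2$ in absolute value. This proves the first claim.

Call a knot *intact* if all its four variables are free. We claim that each variable of an intact knot is an end of a thread with at least $R^2$ variables. This holds when the knot is created. A move does not destroy an edge whose variables remain free, since classes have size at least two. If a later tie cuts the thread, then every resulting piece contains a variable of the new knot, and so has at least $R^2$ variables. This proves the claim.

Thus, whenever a knot ceases to be intact, a thread ending in it and having at least $R^2$ variables becomes integral. A thread has at most two ends, so this happens to at most $2a/R^2$ knots. Each knot still intact at the end contributes one to the first sum in Lemma 2. There are therefore at most $d<a/R^3$ of these. □

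### 3.3 Second Phase: Loops

Assume that some variable is still free. List the variables of each thread in their order along it as $e_1,\dots,e_r$, starting anywhere if the thread is a cycle. We consider the blue edges $\{e_i,e_{i+1}\}$ with $1\le i<r$. Such an edge is *good* if $R^2\le i\le r-R^2$ and it is contained in a knot-free cell. Otherwise it is *bad*.

Since no tie is possible, we have:

$(*)$ Two good edges in the same cell lie on the same thread, and their indices differ by less than $R^2$.

There are three kinds of bad edges.

- At most $R^2$ edges per thread violate the condition on $i$. By Lemma 2, these are at most $4a/R$ in total.
- At most $q\le 2a/R$ edges are not contained in a cell. Indeed, such edges are plain, and plain classes span disjoint intervals.
- At most $(R/2)\cdot3a/R^2$ edges lie in cells with a knot, by Lemma 3.

So there are at most $7.5\,a/R$ bad edges.

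Now scan the blue edges of each list from left to right. Let $\{e_i,e_{i+1}\}$ be the current edge. If it is good, let $\{e_k,e_{k+1}\}$ be the last good edge of the list that lies in the same cell. If it is bad, put $k=i$. If $k>i$, declare $\{e_{i+1},\dots,e_k\}$ a *loop*, with *end pair* $\{e_{i+1},e_k\}$. Continue with the first blue edge after $\{e_k,e_{k+1}\}$.

The loops are disjoint. Each is a union of red edges, and by $(*)$ it has fewer than $R^2$ variables. Also by $(*)$, each cell supplies the current good edge in at most one step of the entire scan. Consequently, each cell contains at most one end pair, and the scan has at most $q+7.5\,a/R\le9.5\,a/R$ steps.

A step leaves only $e_i$ and $e_{k+1}$ outside the loops. In addition, at most two variables per thread lie in no listed blue edge. Hence the number of free variables outside loops is at most

$$19a/R+8d\le21a/R .$$

As long as at least $N$ loops are not integral, we offer the set of all points of $[0,1]^n$ obtained by adding to each of these loops a multiple of its alternating $\pm1$ vector. This polytope has dimension at least $N$ and lies in $P$ by (P3). Each round makes a loop integral, so there are at most $a$ rounds. In the end, at most $(N-1)R^2\le a/R$ variables in loops are free. This gives $|F(z)|\le22a/R$.

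It remains to bound the error of this phase. The variables of a loop split into its inner blue edges and its end pair. On each of these pairs, the two total changes are opposite and at most one in absolute value. A prefix $[j]$ separates at most one plain edge. Any other pair that it separates lies in the cell of $j$, and is either an end pair or the blue edge left over from a knot. A cell contains at most one such pair.

Thus the second phase changes each prefix sum by at most $2$. Together with Lemma 3, we obtain $\operatorname{err}(z^0,z)\le2(3+2)=10$. This proves Theorem 1. □

## 4 Randomized Roundings and Derandomizations

We now choose the boundary points at random. The next lemma is Bansal's method [Ban19]. We include a proof because our moves have to stay inside given polytopes, and because the derandomization needs the details.

**Lemma 4.** *Consider a process that starts in $x$, lasts at most $T$ rounds, and at each point $z$ offers a polytope of dimension at least $\delta|F(z)|>0$. The boundary points can be chosen by a random walk with an expected number of at most $n^3+2nT$ steps such that the final point has expectation $x$ and is $(64/\delta)$-concentrated around $x$.*

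*Proof.* In a round with polytope $Z$, apply Lemma 1 to its direction space. Let $\gamma\le n^{-1/2}$ be maximal such that all $2k$ points $z\pm\gamma u^i$ lie in $Z$. Move to one of them uniformly at random. Repeat this step until the boundary is reached. The increment $h$ of a step is symmetric and satisfies $\|h\|_1\le1$.

Let

$$H=n^2(n-\|z\|_2^2)+2n\,(T-\text{number of completed rounds})\ge0 .$$

If $\gamma=n^{-1/2}$, then $\|z\|_2^2$ grows by at least $n^{-2}$ in expectation. Otherwise it does not decrease in expectation, and the round ends with probability at least $1/(2n)$. So each step decreases $H$ by at least one in expectation, which bounds the expected number of steps. As the walk is a bounded martingale, its final point has expectation $x$.

Let $\beta=16/\delta$. For $\theta\in\mathbb R^n$ with $\|\theta\|_\infty\le1/\beta$, put

$$\Psi_\theta(z)=\theta\cdot z+\beta\sum_j\theta_j^2z_j(1-z_j).$$

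Then $\Psi_\theta(z+h)-\Psi_\theta(z)=X-Y$, where

$$X=\sum_j\big(\theta_j+\beta\theta_j^2(1-2z_j)\big)h_j,\qquad Y=\beta\sum_j\theta_j^2h_j^2 .$$

The coefficient of $h_j$ in $X$ is at most $2|\theta_j|$ in absolute value. Hence $|X|\le1$, and Lemma 1 gives $E(X^2)\le\frac{8}{\delta\beta}E(Y)=\frac12E(Y)$. Also $0\le Y\le1$. By the symmetry of $h$,

$$E(e^{X-Y})=E(\cosh(X)e^{-Y})\le E(\cosh X-1)+E(e^{-Y})\le E(X^2)+1-\tfrac12E(Y)\le1 .$$

Thus $e^{\Psi_\theta(z)}$ is a supermartingale. Since $\Psi_\theta(z)\ge\theta\cdot z$, the final point satisfies

$$E\big(e^{\theta\cdot(z-x)}\big)\le\exp\Big(\beta\sum_j\theta_j^2x_j(1-x_j)\Big).$$

Given $c$ and $t$, take $\theta=\pm sc$ with $s=t/(\beta(2\sigma^2+t))$. By Markov's inequality, each of the two tails has probability at most $e^{-st/2}\le\exp(-t^2/(4\beta(\sigma^2+t)))$. □

**Theorem 2.** *Let $x\in P$ and $K\ge2$. In expected polynomial time one can generate a random base $y$ such that $E(y)=x$, $y$ is $O(K)$-concentrated around $x$, and with probability one*

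$$\operatorname{err}(x,y)\le10+60\,\frac{\log n}{\log K}.$$

*Proof.* Let $R=\max\{484,\lceil K^{1/3}\rceil\}$ and run stages until no variable is free. Each stage multiplies the number of free variables by at most $22/R\le R^{-1/2}$. Hence there are at most $1+2\log n/\log R$ stages and at most $4n$ rounds. Each stage adds at most $10$ to the interval error. Apply Lemma 4 to the whole process with $\delta=R^{-3}$. The concentration parameter is $64R^3=O(K)$. □

**Theorem 3.** *Let $x\in P$, $K\ge2$ and $A\in[0,1]^{m\times n}$. In deterministic polynomial time one can compute a base $y$ with the interval error of Theorem 2 such that for all $i\in[m]$,*

$$|(Ay)_i-(Ax)_i|=O\Big(\sqrt{K(Ax)_i\ln(4m)}+K\ln(4m)\Big).$$

*Proof.* We use the process of Theorem 2 and the notation of Lemma 4. Let $A_i$ be the $i$-th row of $A$, let $\mu_i=(Ax)_i$, and put $s_i=\min\{1/\beta,\sqrt{\ln(4m)/(\beta\mu_i)}\}$, with $s_i=1/\beta$ if $\mu_i=0$. Let $\Phi(z)$ be the average of $\exp(\Psi_\theta(z)-\Psi_\theta(x))$ over the $2m$ vectors $\theta=\pm s_iA_i$. Let $H_0$ be the initial value of $H$.

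In each step, choose among the at most $2n$ outcomes one that minimizes $\Phi+H/H_0$. This quantity starts at $2$, is non-negative, and falls by at least $1/H_0$ per step. So we finish within $2H_0$ steps, with $\Phi(y)\le2$. Each term of the average is then at most $4m$. This gives

$$|(Ay)_i-(Ax)_i|\le\beta s_i\mu_i+\ln(4m)/s_i ,$$

and the claim follows from $\beta=O(K)$. □

## 5 Given Soft Constraints

In this section $A\in[-1,1]^{m\times n}$ and $2\le K\le m$. We now aim at a single error bound for all rows. Later stages involve fewer variables and can therefore afford a larger $R$.

**Theorem 4.** *Let $x\in P$ have at most $\nu$ free variables, where $\nu\ge m$. In expected polynomial time one can compute a base $y$ with*

$$\|A(y-x)\|_\infty=O(\sqrt{Km})\qquad\text{and}\qquad\operatorname{err}(x,y)=O\Big(1+\log\frac{\log\nu}{\log K}\Big).$$

*Proof.* Put $\kappa=\max\{\sqrt K,484^6\}$. As before, $a$ denotes the number of free variables at the start of a stage.

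While $a>\kappa m$, run a stage with $R=\lfloor(a/2m)^{1/3}\rfloor$. The offered polytopes have dimension at least $2m$, so we can always move along a line parallel to $\ker A$. The stage reduces $a/m$ to at most $44(a/m)^{2/3}\le(a/m)^{5/6}$. After $O(1+\log(\log\nu/\log K))$ stages we have $a\le\kappa m$, and $Az$ is unchanged.

For each further stage put

$$\rho=\kappa^2m/a\ge\kappa,\qquad R=\lceil\rho^{1/6}\rceil,\qquad N=\lceil a/R^3\rceil,\qquad\lambda^2=256R^3a\ln(16+16m/N).$$

We treat the rows as in Lovett and Meka [LM15]. Let $z^0$ be the starting point of the stage. Intersect the offered polytopes with the constraints $|A_i\cdot(z-z^0)|\le\lambda$, and keep a constraint tight once it has become tight. This adds at most $m$ rounds. Abort the stage as soon as at least $N/2$ rows are tight.

Until then the dimension exceeds $N/2$, so Lemma 4 applies with $\delta=1/(2R^3)$. For every row we have $\sigma^2\le a$, and a row can become tight only if $\lambda\le a$. Hence a given row becomes tight with probability at most

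$$2\exp\big(-\lambda^2/(256R^3a)\big)\le N/(8m).$$

By Markov's inequality, we abort with probability at most $1/4$. In that case we repeat the stage from $z^0$.

We have $R^3=O(\sqrt\rho)$ and $m/N=O(\rho^{3/2})$. So a completed stage changes each row by at most

$$\lambda=O\big(\sqrt{Km}\;\rho^{-1/4}\sqrt{\log\rho}\big).$$

Since $R\ge484$, the stage increases $\rho$ by a factor of at least $R/22\ge\sqrt R\ge\rho^{1/12}$. Thus the values $\lambda$ sum to $O(\sqrt{Km})$. As long as a variable is free, $\rho$ lies between $\kappa$ and $\kappa^2m$. Hence there are $O(1+\log(\log m/\log K))$ of these stages. Each stage adds at most $10$ to the interval error. □

To remove the dependence on $\nu$, we adapt the topological proof of necklace bisection [HR65, AW86]. Results of this type were applied to matchings with budgets in [GRSZ14]. Each cut of the necklace disturbs the prefix sums. We let the Borsuk–Ulam theorem also balance these disturbances, at checkpoints that move with the cuts.

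**Lemma 5.** *Let $x\in\{0,\frac12,1\}^n$ and let $F(x)$ be partitioned into pairs. There is a $z\in[0,1]^n$ that agrees with $x$ outside $F(x)$, sums to one on each pair, and satisfies $Az=Ax$, $|F(z)|\le4m+2$ and $\operatorname{err}(x,z)\le5$.*

*Proof.* Let there be $p\ge1$ pairs. Group the free variables, in their order in $[n]$, into $p$ blocks of two. For $u\in\mathbb R^n$ let $\varphi(u)\in\mathbb R^p$ be the vector of block sums.

With the blocks as vertices and the pairs as edges we obtain a $2$-regular multigraph. Traverse its cycles one after the other. Let $v_k$ be the vector that is $1$ on the variable at the tail of the $k$-th edge, $-1$ on the variable at its head, and $0$ elsewhere. Let $w:[0,p]\to\mathbb R^n$ be the piecewise linear path with $w(k)=v_1+\dots+v_k$. For integral $s$, the sum $\varphi(w(s))$ telescopes to zero or to a difference of two unit vectors. Hence $\|\varphi(w(s))\|_1\le2$ for all $s\in[0,p]$.

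Let $D=2m+2$. For $\xi\in\mathbb R^D$ with $\|\xi\|_1=p$, put $\tau_i=|\xi_1|+\dots+|\xi_i|$ and

$$u=u(\xi)=\sum_{i=1}^D\operatorname{sgn}(\xi_i)\big(w(\tau_i)-w(\tau_{i-1})\big).$$

This is a continuous odd function of $\xi$. We have $u=\sum_kt_kv_k$ with $|t_k|\le1$, and $|t_k|=1$ for all but at most $D-1$ indices $k$. Moreover, $f=\varphi(u)$ satisfies $\|f\|_1\le4D$.

For $s\in[0,4D]$ define

$$g_\xi(s)=\sum_{l=1}^p\operatorname{sgn}(f_l)\,\min\Big\{|f_l|,\ \max\Big\{0,\ s-\sum_{l'<l}|f_{l'}|\Big\}\Big\}.$$

As a function of $s$, this is $1$-Lipschitz, vanishes at $0$, and takes every partial sum $f_1+\dots+f_l$ as a value. For fixed $s$, it is continuous and odd in $\xi$.

The map

$$\xi\mapsto\big(Au(\xi),\,g_\xi(8),\,g_\xi(16),\dots,g_\xi(8(m+1))\big)$$

is therefore a continuous odd map from a $(D-1)$-dimensional sphere to $\mathbb R^{D-1}$. By the Borsuk–Ulam theorem it has a zero. Since $8(m+1)=4D$, at this zero we have $|g_\xi|\le4$ on all of $[0,4D]$.

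The free variables of a prefix of $[n]$ form complete blocks, except for at most one variable. So $|u([j])|\le5$ for all $j$. Now $z=x+u/2$ has all the required properties. □

**Theorem 5.** *For every $x\in P$ there is a base $y$ with*

$$\|A(y-x)\|_\infty=O(\sqrt{Km})\qquad\text{and}\qquad\operatorname{err}(x,y)=O\Big(1+\log\frac{\log m}{\log K}\Big).$$

*Proof.* First suppose that the free variables come in pairs, and that the only constraint on them is that each pair sums to one. If $x$ is half-integral, apply Lemma 5 and then Theorem 4 with $\nu=6m$.

For arbitrary values on the pairs, we round digit by digit [BS84, Doe06]. Move each pair to multiples of $2^{-\ell}$, keeping its sum, where $n2^{-\ell}\le1$. This adds at most one to each error. For $i=\ell,\dots,1$, consider the pairs whose values are odd multiples of $2^{-i}$. Let $x'$ be $\frac12$ on these pairs and $0$ elsewhere, and let $y'$ be its rounding from the half-integral case. Add $2^{1-i}(y'-x')$ to the current vector, which makes all values multiples of $2^{1-i}$. The errors sum to at most twice the bounds of the half-integral case.

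Now let $P$ be arbitrary. Perform the moves of Section 3.2, without ties, along lines parallel to $\ker A$ as long as $d>m$. This leaves $Az$ unchanged and causes an interval error of at most $2$. Afterwards, by Lemma 2, at most $6m$ free variables lie in red classes of size at least three. Round the red classes of size two as above, leaving the other variables unchanged. By (P3) the result lies in $P$. Finish with Theorem 4 for $\nu=6m$. □

## 6 Hierarchies and Network Matrices

In this section $x\in[0,1]^n$ is arbitrary. Each reduction below at most doubles the number of variables. So Theorems 2 to 5 hold, up to constant factors, with the interval error replaced by the error named in the reduction. Added variables get coefficient zero in all soft constraints.

**Two laminar families.** Let $\mathcal L_1$ and $\mathcal L_2$ be laminar families on $[n]$. Add one variable that makes the total sum integral. The vectors in the unit cube with this total sum and with $\lfloor x(S)\rfloor\le z(S)\le\lceil x(S)\rceil$ for all $S\in\mathcal L_1$ form a matroid base polytope (see [FT88]). Order the variables so that the sets of $\mathcal L_2$ are intervals. Then each sum in $\mathcal L_1$ is rounded to a neighboring integer, and $\max_{S\in\mathcal L_2}|y(S)-x(S)|$ obeys our bounds. The depths of the families play no role.

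**Network matrices.** The rows of a network matrix $B$ correspond to the arcs of a directed tree. Column $j$ is the signed incidence vector of the tree path from a vertex $p_j$ to a vertex $q_j$.

Place a variable with value $x_j$ at $p_j$ and one with value $1-x_j$ at $q_j$, and require that they sum to one. Root the tree and order the variables by the depth-first preorder of their vertices. The variables below an arc form an interval. Up to sign, the error on this interval is the error in the row of that arc. Hence $\|B(y-x)\|_\infty$ obeys our bounds.

**Transposes of network matrices.** Here the variables correspond to the arcs of a directed tree, and the rows to paths. Root the tree and walk around it in depth-first order, so that each arc $j$ is traversed twice.

Create a variable with value $x_j$ for the traversal along the arc, and one with value $1-x_j$ for the traversal against it. Require that they sum to one, and order all variables as in the walk. The error on the part of the walk between visits to two vertices is, up to sign, the error on the tree path between them. Again $\|B(y-x)\|_\infty$ obeys our bounds.

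## 7 Lower Bounds

Both lower bounds build on Hoffman's tree example from discrepancy theory (see [Mat99, Chapter 4]).

Given a rooted forest, we create two variables $v^+$ and $v^-$ for each non-root node $v$. They are listed at the times when a depth-first search enters and leaves $v$. We put $x=(\frac12,\dots,\frac12)$ and require $y_{v^+}+y_{v^-}=1$. We call this a *forest instance*.

Let $\chi(v)=2y_{v^+}-1$. The error on the prefix ending in $v^+$ is half the sum of $\chi$ over $v$ and its non-root ancestors. Thus a descending path of $h$ nodes with $\chi=1$, starting at a child of a root, forces an error of at least $h/2$.

The incidence matrix of these paths is the transpose of a network matrix. With the rows in depth-first order it has consecutive ones in each column, so it is also a network matrix. Moreover, the pairs and the prefixes form two laminar families. The bounds below therefore apply to all classes of Section 6. An error of $\frac12$ is of course unavoidable.

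**Theorem 6.** *Let $n\ge4$, $K\ge1$, $b=\lceil6K\ln(2n)\rceil$ and $h=\lfloor\log(n/4)/\log b\rfloor$. There is a forest instance with at most $n$ variables such that every $K$-concentrated rounding $y$ satisfying its constraints has $\operatorname{err}(x,y)\ge h/2$ with probability at least $1-1/(2n)$.*

*Proof.* Take the complete $b$-ary tree of depth $h$. It yields at most $4b^h\le n$ variables. Fix an inner node, and apply Definition 1 to the sum of $y_{v^+}$ over its children, with $\sigma^2=b/4$ and $t=b/2$. The probability that all children have $\chi=-1$ is at most $2e^{-b/(3K)}\le1/(2n^2)$. So with the stated probability, every inner node has a child with $\chi=1$. We follow such children down from the root. □

**Theorem 7.** *Let $K\ge2$ and let $h\ge1$ be an integer with $K^{4^{h+1}}\le m/4$. There are a forest instance with at most $m^2$ variables and a matrix $A$ with at most $m$ rows and entries in $\{0,\pm1\}$ such that the following holds. Every rounding $y$ that satisfies the constraints and $\|A(y-x)\|_\infty\le\sqrt{Km}$ has $\operatorname{err}(x,y)\ge h/2$.*

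*Proof.* Let $M$ be the power of two with $m/4<M\le m/2$, and let $L$ be the least power of two with $L\ge12\cdot3^h\sqrt K$. Then $L\le K^{4\cdot2^h}$, so $L^{2^h}\le M$.

Take a forest with

$$g_j=M\,L^{2-2^{h-j}}$$

nodes on level $j$, for $j=0,\dots,h$, in which each node on level $j<h$ has $b_j=L^{2^{h-j-1}}$ children. All $g_j$ are integral powers of two, and $g_jb_j^2=ML^2$. There are at most $4ML\le m^2$ variables.

For each $j<h$, choose a Hadamard matrix $W$ of order $g_j$ whose columns are indexed by the nodes on level $j$. Row $i$ of $W$ gives a row of $A$ that has entry $W_{iv}$ at $c^+$ for each child $c$ of each such node $v$, and zero elsewhere. In total $A$ has $\sum_{j<h}g_j\le2M\le m$ rows.

Let $s_v$ be the sum of $\chi$ over the children of $v$. The errors in the rows of level $j$ are the entries of $Ws/2$. Therefore

$$\sum_vs_v^2=\|Ws\|_2^2/g_j\le4Km\le16KM .$$

So the number of nodes on level $j$ with $|s_v|>b_j/2$ is at most

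$$64KM/b_j^2=64Kg_j/L^2\le\tfrac12\,8^{-j}g_j .$$

Every other node on this level has at least $b_j/4$ children with $\chi=1$.

Let $S_0$ be the set of roots, and let $S_{j+1}$ be the set of children with $\chi=1$ of nodes in $S_j$. If $|S_j|\ge8^{-j}g_j$, then

$$|S_{j+1}|\ge\tfrac12\,8^{-j}g_j\cdot b_j/4=8^{-j-1}g_{j+1}.$$

By induction $S_h\neq\emptyset$, which gives the required path. □

The largest admissible $h$ in Theorem 7 is $\frac12\log_2(\log m/\log K)-O(1)$. Replacing $K$ by a constant multiple changes it only by an additive constant. Hence the interval error in Theorem 5 has the optimal order for all $2\le K\le m$.
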